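# Bit Complexity of Tall Sparse Linear Programs without Inverse Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for feasible linear programs with $n$ bounded variables, $d\le n$ equality constraints and $B$-bit fixed point data. With high probability it reaches error $2^{-B}$ in the objective and in the equality constraints using
$$\tilde O\big((d^{1/2}\,\mathrm{nnz}(A)+d^{\omega+o(1)})\,B^2\big)$$
bit operations. Here the constraint matrix $A$ has no zero row, $\omega$ is the exponent of matrix multiplication, and $\tilde O$ hides factors polylogarithmic in $nB$. This replaces the additive $d^{2.5}$ of Lee and Sidford by the cost of a matrix product, with no assumption on the sparsity of individual rows. It also saves a factor $B$ over the fixed point analysis of their method.

## 1 Introduction

Let $1\le d\le n$, and let $A\in\mathbb R^{n\times d}$ have nonzero rows $a_1,\dots,a_n$. We study the program
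$$\min\ c^\top x\quad\text{subject to}\quad A^\top x=b,\quad l\le x\le u, \tag{primal}$$
together with
$$\max\ b^\top y+l^\top s^l-u^\top s^u\quad\text{subject to}\quad Ay+s^l-s^u=c,\quad s^l,s^u\ge0. \tag{dual}$$
Costs are bit operations in the fixed point model of [GPV23], recalled in Section 2.1. We write $\mathrm{nnz}_k(A)$ for the number of nonzeros outside the $k$ densest rows, so $\mathrm{nnz}_0(A)=\mathrm{nnz}(A)$.

**Theorem 1.** *Suppose the entries of $A,b,c,l,u$ have $B$ bits before and after the point, and the primal is feasible with optimum $\mathrm{opt}$. With high probability we can compute $x\in[l,u]$ with $\|A^\top x-b\|_2\le2^{-B}$ and $c^\top x\le\mathrm{opt}+2^{-B}$ in bit complexity*
$$\tilde O\big((d^{1/2}\,\mathrm{nnz}(A)+d^{\omega+o(1)})\,B^2\big).$$
*More generally, for any $0\le k\le n$ the cost can be made $\tilde O\big((d^{1/2}\,\mathrm{nnz}_k(A)+(1+k/d)\,d^{\omega+o(1)})B^2\big)$.*

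The output guarantee is that of [FP, Theorem 1], where the cost is $\tilde O((d^{1/2}\mathrm{nnz}(A)+d^{2.5})B^3)$. That theorem also assumes $n\le d^{10}$, $B\le d^{1/2}$, a bound on the condition number of $A$, and a given interior point. None of these is needed here.

**Comparison with earlier bounds.** In arithmetic operations, and up to logarithmic factors, the best bounds we know of are:

- $d^{1/2}\mathrm{nnz}(A)+d^{2.5}$ [LS15];
- $nd+d^{2.5}$ [vdBLL+21], improving [vdBLSS20];
- $n^{\omega+o(1)}$ [JKZ26], completing the line of work begun in [CLS21], whose bit complexity is analyzed in [GPV23].

Theorem 1 is polynomially below all three whenever $n\ge d^{1+\Omega(1)}$ and $\mathrm{nnz}(A)\le d^{2-\Omega(1)}$. This needs only $\omega<2.5$. With the bound $\omega\le9/4$ of the preprint [Ope26], every instance with $\mathrm{nnz}(A)\le d^{7/4}$ costs $\tilde O(d^{9/4+o(1)}B^2)$.

**Why the bound does not follow from LS15 or JKZ26.** A short step method applies a dense $d\times d$ inverse to a new vector in each of its $d^{1/2}$ steps. In [FP] this is identified as the obstacle to lowering $d^{2.5}$ for tall sparse matrices.

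For square programs, [JKZ26] takes long steps instead. Each step needs one inversion and a stochastic mirror descent over an $\ell_1$ ball. We adopt this plan. However, their inner method works with an explicit $n\times n$ projection, which we cannot afford to form. Their neighborhood of the central path also gives an $\ell_1$ radius of order $n$, while we need $\tilde O(d)$.

**Where the saving comes from.** There are two new components.

The first is a low accuracy solver for a matrix given as a sparse factor times a dense one. It runs $\tilde O(d)$ iterations. An average iteration touches $\tilde O(1)$ dense vectors and a $\tilde O(d^{-1/2})$ fraction of the sparse factor. It builds on several known ideas:

- the coupling of gradient and mirror steps [AZO17];
- coordinate methods for $\ell_\infty$ regression and matrix games [ST18, CJST20];
- randomized Hadamard bases [AC09];
- variance reduction [JZ13], with the pull toward a snapshot of [AZ17] and the random snapshot times of [KHR20].

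What we add is a lazy transmission of the mirror point, and a rule that predicts which rows this point can move quickly.

The second component keeps long steps inside a wide neighborhood [KMY89] defined by Lewis weights, which enter interior point methods through [LS19]. We never track the weights during a step. Instead we push the rows that are not yet known to be well centered. Since the new weights sum to $d$, half of those rows are repaired, and monotonicity of $\ell_1$ Lewis weights protects the rest.

**Difficulties in reducing the $d^{1/2}\mathrm{nnz}(A)$ term.** We do not lower this term. In Section 3 it arises separately from sampling, from snapshots, and from tracking the rows. For $\mathrm{nnz}(A)\ge d^2$ the first bound of Theorem 1 therefore gains only the factor $B$ over [FP]. For tall matrices with dense rows, the arithmetic count of [vdBLL+21] can be smaller than ours.

**Organization.** Section 2 gives the model and the imported facts. Section 3 builds the solver. Section 4 defines the neighborhood and the instances handed to the solver. Section 5 analyzes one long step. Section 6 handles initialization and bit lengths, and proves Theorem 1.

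## 2 Prelims

Set $\lambda=\lceil\log_2(2nB)\rceil$ and $L=B+\lambda$. The notation $\tilde O$ hides powers of $\lambda$, so $L=\tilde O(B)$. The letter $C$ denotes a sufficiently large constant.

A quantity is *negligible* if it is at most $2^{-c\lambda}$, where $c$ can be made any constant by enlarging the constants of the algorithm. "With high probability" means except with negligible probability.

Scalar functions, quotients and inequalities act on vectors coordinatewise. The conjugate of $f$ is $f^*(\zeta)=\sup_t(\zeta t-f(t))$.

### 2.1 Arithmetic under roundoffs

An *operation* is a comparison, one of $+,-,\times,\div$, a square root, an exponential or a logarithm. Its arguments and its truncated result are fixed point numbers with $O(L)$ bits. An operation costs $\tilde O(L)$ bit operations [Bre76], memory access included.

We argue first in exact arithmetic, and treat roundoff in Sections 3.4 and 6.2.

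### 2.2 Matrix products and inversion

We write $d^{\omega+o(1)}$ for a cost that can be made $O(d^{\omega+\delta})$ for any fixed $\delta>0$. The first part of the next statement is standard, and the second is [GPV23, Theorem 3.2].

**Imported result 2.1.** *Two $d\times d$ matrices with $O(L)$-bit entries can be multiplied exactly in $\tilde O(d^{\omega+o(1)}L)$ bit operations. If the singular values of such a matrix lie in $2^{\pm O(L)}$, its inverse can be computed to error $2^{-CL}$ at the same cost.*

### 2.3 Concentration and sketches

**Imported result 2.2** ([Fre75]). *Let a martingale start at $0$ and have increments bounded by $a$. The probability that its absolute value ever reaches $h$ while the sum of conditional variances is at most $\sigma^2$ is at most $2\exp(-h^2/(2\sigma^2+2ah/3))$.*

**Imported result 2.3** ([Tro12]). *Let $X_j\succeq0$ be independent $d\times d$ matrices with $\Sigma=\sum_j\mathbb EX_j\succ0$ and $X_j\preceq a\Sigma$. Then $\sum_jX_j\succeq\Sigma/2$ except with probability $d\,e^{-1/(8a)}$.*

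**Imported result 2.4** ([Ach03, NN13]). *With high probability, a scaled random sign matrix with $O(\lambda)$ rows preserves the norm of a fixed vector within a factor $1.01$. The same holds for all vectors of a fixed $d$-dimensional subspace, for a random matrix with $\tilde O(d)$ rows and $\tilde O(1)$ nonzeros per column.*

### 2.4 Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $n_i,\ N,\ w_i$ | cost of row $i$, total cost, and $w_i=dn_i/N$ | Definition 3.2, Section 4.2 |
| $M=UQ$ | matrix of the solver, sparse times dense | Definition 3.2 |
| $\tau,\ H$ | Lewis weights and their quadratic form | Definition 4.1 |
| $\xi,\ s,\ \Gamma,\ \rho$ | primal slack, dual slack, gap, centrality ratios | Definition 4.2 |
| $\eta,\ C_0,\ W$ | step length, a constant, total target weight | Equation (4) |

*Figure 1: Global variables.*

## 3 Low Accuracy Solver via Row and Coordinate Sampling

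The interior point method uses this section only through Theorem 2.

**Definition 3.1.** A function $f:\mathbb R\to\mathbb R_{>0}$ is *regular* if it is convex, $f'$ is locally Lipschitz, $|f'|\le f$, and $f''\le f$ almost everywhere.

**Definition 3.2.** An *instance* consists of regular functions $f_1,\dots,f_n$, a vector $g_0\in\mathbb R^m$, a number $V$, and a matrix $M=UQ$ with rows $M_i$, where $U\in\mathbb R^{n\times d'}$ and $Q\in\mathbb R^{d'\times m}$. Write
$$\Phi(Y)=\sum_if_i(M_iY),\qquad F(Y)=\Phi(Y)-\langle g_0,Y\rangle,\qquad \Phi^*(\zeta)=\sum_if_i^*(\zeta_i).$$
We require the following.

1. Row $i$ of $U$ has at most $n_i$ nonzeros, where $1\le n_i\le N/d$ and $\sum_in_i\le N\le2^{O(\lambda)}$. We put $w_i=dn_i/N$. Also $m$ is a power of two and $d\le m\le V=\tilde O(d)$.
2. $\|M_i\|_2\le1$ for all $i$, and $\sum_iw_iM_{ij}^2\le1$ for all $j$.
3. $\Phi(0)\le V$, and $\langle g_0,Y\rangle\le\Phi(Y)/2$ for all $Y$.
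4. The data have $O(L)$ bits, $f_i\ge2^{-O(L)}$, and $f_i,f_i',f_i^*$ take $O(1)$ operations to evaluate. The domain of $f_i^*$ is an interval with $O(L)$-bit endpoints, on which $f_i^*$ is $\frac12$-Hölder with constant $2^{O(L)}$.

An *$\varepsilon$-certificate* is a triple $(\bar Y,\zeta,\hat\zeta)$ with
$$F(\bar Y)+\Phi^*(\zeta)\le\varepsilon V,\qquad|\zeta-\hat\zeta|\le\varepsilon w,\qquad\|M^\top\hat\zeta-g_0\|_\infty\le\varepsilon. \tag{1}$$

**Theorem 2.** *Given an instance and $\varepsilon\le1$ with $1/\varepsilon=\tilde O(1)$, we can find an $\varepsilon$-certificate with high probability in $\tilde O(d^{1/2}N+d(d+d'))$ operations. If condition 2 or 3 fails, the routine stops within the same time, and either reports failure or returns a valid certificate.*

The proof takes the rest of the section. It uses three properties of regular functions.

**Lemma 3.1.** *A regular $f$ satisfies:*

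1. *$f(t+h)\le e^{|h|}f(t)$;*
2. *$f(t+h)\le f(t)+f'(t)h+\frac32f(t)h^2$ for $|h|\le1$;*
3. *$(f'(a)-f'(b))^2\le4(f(a)+f(b))\big(f(a)+f(b)-2f(\tfrac{a+b}2)\big)$.*

*Proof.* Item 1 follows from $|(\ln f)'|\le1$, and item 2 from item 1 and Taylor's formula.

For item 3 let $a<b$, $\alpha=f(a)+f(b)$ and $D=f'(b)-f'(a)$. By convexity $f''\le\alpha$ on $[a,b]$. So the measure $f''dt$ has total mass $D$, of which at most $2\alpha r$ lies within distance $r$ of the endpoints. Hence
$$f(a)+f(b)-2f(\tfrac{a+b}2)=\int_a^b\min(t-a,b-t)f''(t)\,dt\ge\int_0^{D/(2\alpha)}(D-2\alpha r)\,dr=\frac{D^2}{4\alpha}.\qquad\square$$

### 3.1 The iteration

The parameters are
$$\chi=C\sqrt\lambda,\quad S=\lceil C\lambda/\varepsilon\rceil,\quad E=2SV,\quad K=2S^2,\quad\theta=1/\lceil200\chi^2E\rceil,\quad I=S/\theta.$$
Thus $E,I=\tilde O(d)$ and $K=\tilde O(1)$.

Multiply the columns of the $m\times m$ Hadamard matrix by random signs, and let $\mathcal H\subset\{\pm1\}^m$ be the set of its rows. A uniform $q\in\mathcal H$ has $\mathbb E\,qq^\top$ equal to the identity. By Hoeffding's inequality, with high probability $|M_iq|\le\chi$ for all $i$ and all $q\in\mathcal H$. We condition on this event.

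A *run* starts from $Y=Z=\ell=\bar\ell=0$ in $\mathbb R^m$ and makes $I$ iterations of Figure 2. Here $Z$ is a snapshot and $\bar\ell$ is a stale copy of $\ell$.

> Write $z=\sinh\ell$, $\bar z=\sinh\bar\ell$ and $h=\cosh\bar\ell$.
>
> 1. Draw $j_1,\dots,j_K$ independently with probabilities $h_j/\|h\|_1$. Set
> $$\hat z=\bar z+\frac{\|h\|_1}K\sum_{a=1}^K\frac{z_{j_a}-\bar z_{j_a}}{h_{j_a}}\mathbf e_{j_a},\qquad X=(1-\theta)Y+\theta\hat z.$$
> 2. Let $\alpha_i=f_i(M_iX)+f_i(M_iZ)$. Keep row $i$ independently with probability $p_i=\min\{1,\alpha_i/(w_i\sqrt d)\}$. Let $\Delta_i=(f_i'(M_iX)-f_i'(M_iZ))/p_i$ on kept rows and $\Delta_i=0$ elsewhere. If $\|\Delta\|_1>22E$, replace $\Delta$ by $0$. Define $\tilde\zeta=f'(MZ)+\Delta$ and $\tilde g=M^\top\tilde\zeta-g_0$.
> 3. Draw $q\in\mathcal H$ uniformly. Set $\gamma=\langle\tilde g,q\rangle$ and $\ell\leftarrow\ell-\theta\gamma q$. *Refresh* every $j$ with $h_j(\ell_j-\bar\ell_j)^2>1$ by setting $\bar\ell_j\leftarrow\ell_j$.
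> 4. With probability $2\theta\sqrt d$, *average*: set both $Y$ and $Z$ to $(X+Z)/2$. Otherwise set $Y\leftarrow X-\theta\gamma q$.

*Figure 2: One iteration. The vector $\tilde g$ is never formed.*

The *energy* is
$$\mathcal E=F(Y)+F(Z)+\sum_j\cosh\ell_j.$$
Each summand is positive, because condition 3 gives $\Phi\le2F$. In the analysis we stop the run as soon as $\mathcal E>E$. Let $X^0=(1-\theta)Y+\theta z$, which is the mean of $X$.

**Lemma 3.2.** *In an iteration that starts with $\mathcal E\le E$:*

1. *$\|h\|_1\le eE$, $\|z\|_1\le E$ and $\|\hat z\|_1\le11E$.*
2. *On the segment from $X^0$ to $X$, the $i$-th summand of $\Phi$ is at most $\bar f_i=e(f_i(M_iY)+f_i(0))$, and $\sum_i\bar f_i\le9E$.*
3. *$M_i(X-X^0)$ is a sum of $K$ independent centered terms bounded by $1/K$, with total variance at most $21\theta^2E/K$.*
4. *$\Delta$ is replaced by $0$ with negligible probability, and $|\langle\tilde g,q\rangle|\le26\chi E$ for every $q\in\mathcal H$.*

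*Proof.* The refresh rule gives $|\ell_j-\bar\ell_j|\le h_j^{-1/2}\le1$. Hence $h_j$ and $\cosh\ell_j$ agree within a factor $e$, and $|z_j-\bar z_j|\le e\sqrt{h_j}$. This gives item 1, since $\|\hat z\|_1\le(1+e)\|h\|_1$.

Both $\theta|M_iz|$ and $\theta|M_i\hat z|$ are at most $1$. By convexity, $f_i((1-\theta)M_iY)\le f_i(M_iY)+f_i(0)$. Lemma 3.1(1) now gives item 2.

For item 3, one draw contributes at most $e^2\theta E/K$ before centering. Its variance is at most
$$\frac{\theta^2\|h\|_1}{K^2}\sum_j\frac{(z_j-\bar z_j)^2}{h_j}M_{ij}^2\le\frac{e^3\theta^2E}{K^2}.$$

For item 4, $\|\Delta\|_1$ is at most the sum of $\alpha_i/p_i$ over the kept rows. This sum has mean $\Phi(X)+\Phi(Z)\le11E$. Each term with $p_i<1$ equals $w_i\sqrt d\le\sqrt d$. By Imported result 2.2, the sum exceeds $22E$ with probability $e^{-\Omega(E/\sqrt d)}$.

After the replacement, $\|\tilde\zeta\|_1\le24E$ always. Condition 3 at $\pm q/\chi$ gives $|\langle g_0,q\rangle|\le2\chi V$. The last bound follows. $\square$

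### 3.2 Decrease of the energy

**Lemma 3.3.** *If $\mathcal E\le E$, the next energy $\mathcal E^+$ satisfies*
$$\mathbb E\,\mathcal E^+\le\mathcal E-\theta\,\mathbb E\Big[F(Y)+\Phi^*(f'(MX))+\frac{\gamma^2+\|\tilde g\|_2^2}8\Big]+\frac{2\theta V}S.$$

*Proof.* We ignore the replacement of $\Delta$ when computing moments. Before replacement $\|\Delta\|_1\le2^{O(\lambda)}$, so by Lemma 3.2(4) the resulting error is negligible. We reserve $\theta V/S$ for negligible errors.

*Step 1.* Let $g=\nabla F(X)$. We have $(1-\theta)(Y-X)=\theta(X-\hat z)$ and $F(X)-\langle g,X\rangle=-\Phi^*(f'(MX))$. Convexity gives
$$F(X)\le(1-\theta)F(Y)-\theta\,\Phi^*(f'(MX))+\theta\langle g,z\rangle+\langle g,X-X^0\rangle. \tag{2}$$
Since $X-X^0$ is centered, items 2 and 3 of Lemma 3.2 give
$$\mathbb E\langle g,X-X^0\rangle=\mathbb E\langle g-\nabla F(X^0),X-X^0\rangle\le9E\cdot\frac{21\theta^2E}K\le\frac{\theta V}S.$$

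*Step 2.* Condition on $X$, and put $J=F(X)+F(Z)-2F(\frac{X+Z}2)$. Then $\mathbb E\,\gamma q=g$. Only rows with $p_i<1$ contribute variance. Using Lemma 3.1(3), $\|M_i\|_2\le1$ and $w_i\le1$,
$$\mathbb E\gamma^2=\mathbb E\|\tilde g\|_2^2\le\|g\|_2^2+4\sqrt d\,J. \tag{3}$$

*Steps 3 and 4.* We have $\theta\chi|\gamma|\le1$. So Lemma 3.1(2) applies to each $f_i$, and also to $\cosh$, which is regular. The second order terms total at most
$$\tfrac32\theta^2\gamma^2(9\chi^2E+E)\le\theta\gamma^2/4.$$
Averaging lowers $F(X)+F(Z)$ by $J$, and has probability $2\theta\sqrt d\le1/2$. Therefore
$$\mathbb E[\mathcal E^+\mid X]\le F(X)+F(Z)+\sum_j\cosh\ell_j-\theta\langle g,z\rangle-2\theta\sqrt d\,J-\frac\theta2\|g\|_2^2+\frac\theta4\mathbb E\gamma^2.$$
By (3), the last three terms sum to at most $-\frac\theta4\mathbb E\gamma^2$. Substituting (2) cancels $\theta\langle g,z\rangle$ and proves the claim. $\square$

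The output of a run is defined as follows. Let $\bar Y$ and $\hat\zeta$ be the averages of $Y$ and $\tilde\zeta$ over the iterations. Let $\zeta_i$ be the point of $[\hat\zeta_i-\varepsilon w_i,\hat\zeta_i+\varepsilon w_i]$ nearest to $f_i'(0)$.

**Lemma 3.4.** *With probability at least $\varepsilon/4$, the run is not stopped and its output satisfies (1). Moreover, summing up to the stopping time, $\mathbb E\sum_t\theta(\gamma_t^2+\|\tilde g_t\|_2^2)\le8E$.*

*Proof.* Put $G_t=F(Y_t)+\Phi^*(f'(MX_t))+V$. This is nonnegative, since $\Phi^*\ge-\Phi(0)$. By Lemma 3.3, the stopped process
$$\mathcal M_t=\mathcal E_t+\theta\sum_{s<t}\Big(G_s+\frac{\gamma_s^2+\|\tilde g_s\|_2^2}8\Big)+(I-t)\,\theta\Big(V+\frac{2V}S\Big)$$
is a nonnegative supermartingale. It starts at $\mathcal M_0\le(S+5)V\le E$, which gives the second claim.

By Markov's inequality and $S\ge20/\varepsilon$, its final value is below $(1+\varepsilon)SV\le E$ with probability at least $\varepsilon/3$. On this event the run is not stopped, and the average of $G_t$ is at most $(1+\varepsilon)V$. Let $\bar\zeta$ be the average of $f'(MX_t)$. Convexity gives
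$$F(\bar Y)+\Phi^*(\bar\zeta)\le\varepsilon V.$$

Apart from replacements of $\Delta$, the errors $\tilde\zeta_{t,i}-f_i'(M_iX_t)$ are martingale differences bounded by $w_i\sqrt d$. As $I\ge S^2d$, Imported result 2.2 gives $|\hat\zeta-\bar\zeta|\le\varepsilon w$ with high probability. The convex function $f_i^*$ is minimized at $f_i'(0)$, so $f_i^*(\zeta_i)\le f_i^*(\bar\zeta_i)$. This proves the first two parts of (1).

For the third part, note that
$$S(M^\top\hat\zeta-g_0)=-\ell_I+\theta\sum_t(\tilde g_t-\gamma_tq_t).$$
On our event, $\|\ell_I\|_\infty\le\ln(2E)\le\varepsilon S/2$. Each coordinate of the last term is a martingale with increments at most $1$. Its conditional variances, given the $\tilde g_t$, sum to at most $\theta^2\sum_t\|\tilde g_t\|_2^2\le8\theta E\le1$. So it exceeds $\varepsilon S/2$ on our event with negligible probability. $\square$

### 3.3 Finding the rows to sample

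Step 2 needs upper bounds on all $f_i(M_iX)$, but we cannot read every row in every iteration. We make a *pass* over the rows at three kinds of times:

- at the start;
- after every averaging;
- whenever the sum of $\theta\chi|\gamma|$ since the last pass exceeds $1$.

At a pass we use the current $h$ to define
$$\sigma_i^2=\sum_jh_jM_{ij}^2.$$
This number bounds how fast the mirror point can move row $i$ before the next pass.

**Lemma 3.5.** *With high probability the following holds up to the stopping time. If iterations $t'\le t$ follow the same pass and $13\theta\sigma_i\sqrt E\,(t-t')\le1$, then*
$$f_i(M_iX_t)\le e^5\big(f_i(M_iY_{t'})+f_i(0)\big).$$

*Proof.* By Lemma 3.2(3), the partial sums of $M_i(X_s-X^0_s)$, revealed draw by draw, form a martingale. Its increments and its total variance are at most $1/S$. So with high probability, for every $i$, the sum over any interval of iterations is at most $2$ in absolute value.

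Unrolling the iteration gives
$$X_t=(1-\theta)^{t-t'+1}Y_{t'}+\sum_{s=t'}^t(1-\theta)^{t-s}\big(\theta z_s+X_s-X_s^0\big)-\sum_{s=t'}^{t-1}(1-\theta)^{t-s}\theta\gamma_sq_s.$$
Apply $M_i$. The terms $X_s-X^0_s$ contribute at most $2$, by Abel summation. The last sum contributes at most $1$, by the rule for passes.

The same rule shows that no coordinate of $\ell$ has moved by more than $1$ since the pass. Hence $|z_s|\le e^2h$, with $h$ taken at the pass. By Cauchy–Schwarz,
$$\theta|M_iz_s|\le e^2\theta\sigma_i\|h\|_1^{1/2}\le13\theta\sigma_i\sqrt E.$$
Also $\theta|M_iz_t|\le1$. So the terms $\theta z_s$ contribute at most $2$. Lemma 3.1(1) and convexity finish the proof. $\square$

At each pass we compute estimates $\hat\sigma_i$ with $\max(1,\sigma_i)\le\hat\sigma_i\le4\sigma_i+2$. To do so, fix $O(\lambda)$ random sign vectors $\varsigma$ for the whole run, and maintain the vectors $Q(h^{1/2}\varsigma)$ under refreshes. Multiplying these by $U$ applies the sketch of Imported result 2.4 to every vector $h^{1/2}M_i$.

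Row $i$ receives a *period*, the largest power of two not exceeding $\max\{1,1/(13\theta\hat\sigma_i\sqrt E)\}$. We evaluate $f_i(M_iY)$ at the pass and then once per period. If the latest evaluation was at $t'$, Lemma 3.5 gives
$$\alpha_i\le\hat\alpha_i:=e^5\big(f_i(M_iY_{t'})+f_i(0)\big)+f_i(M_iZ).$$
Rows with the same period share $t'$, and there are $O(\lambda)$ periods. Hence $\sum_i\hat\alpha_i=O(\lambda E)$.

Let $\hat p_i$ be $\min\{1,\hat\alpha_i/(w_i\sqrt d)\}$, rounded up to a power of two that is at least $1/N$. Group the rows by period and by $\hat p_i$. Within each group, select candidates with probability $\hat p_i$ by geometric skipping. For each candidate compute $p_i$, and keep the row with probability $p_i/\hat p_i$.

This rejection step hides the sketch from the iteration. The process of Figure 2 is defined without the vectors $\varsigma$. A union bound over its iterations therefore shows that all estimates $\hat\sigma_i$ are valid with high probability. As long as $\hat p\ge p$, the implementation reproduces that process exactly.

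### 3.4 Overall accounting

*Proof of Theorem 2.* We first bound the expected number of operations of a run up to the stopping time.

*Dense work.* Fast Hadamard transforms give all $Qq$, for $q\in\mathcal H$, in $\tilde O(d'm)$ operations. We maintain $QY$, $QZ$ and $Q\bar z$. At each snapshot we store $U^\top f'(MZ)$. Then $QX$ and the snapshot part of $\gamma$ cost $\tilde O(d+d')$ per iteration. A refresh costs $\tilde O(d')$.

To count refreshes, consider $\sum_jh_j(\ell_j-\bar\ell_j)^2$. Each refresh lowers this sum by more than $1$. Since $h_j|\ell_j-\bar\ell_j|\le\sqrt{h_j}$, the update of $\ell$ raises it in expectation by at most
$$\mathbb E\big[2\theta\|h\|_1^{1/2}\|\tilde g\|_2+\theta^2\|h\|_1\gamma^2\big]\le\theta\,\mathbb E\big[eE+\|\tilde g\|_2^2+\gamma^2\big].$$
By Lemma 3.4, the expected number of refreshes is $O(SE)=\tilde O(d)$. The dense work is thus $\tilde O(d(d+d'))$.

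*Passes.* The expected number of averagings is at most $2S\sqrt d$. The number of other passes is at most $1+\theta\chi\sum_t|\gamma_t|$. By Cauchy–Schwarz and Lemma 3.4, its expectation is at most $1+\chi\sqrt{8SE}$. So there are $\tilde O(\sqrt d)$ passes, each costing $\tilde O(N+d')$. The snapshot part of $\hat\zeta$ is accumulated during these passes.

*Periodic evaluations.* Condition 2 gives $\sum_in_i\sigma_i^2\le(N/d)\|h\|_1$. Hence $\sum_in_i\hat\sigma_i=O(N\sqrt{E/d})$. The evaluations between passes cost
$$O\big(I\theta\sqrt E\cdot N\sqrt{E/d}\big)=\tilde O(\sqrt d\,N).$$

*Candidates.* A candidate row costs $\tilde O(n_i)$, because $QX$ and $Qq$ are stored. The expected cost per iteration is $\tilde O(1+\sum_in_i\hat p_i)=\tilde O(NE/d^{3/2})$. Over $I$ iterations this is $\tilde O(\sqrt d\,N)$.

*Repetition.* Abort a run if it uses more than $100/\varepsilon$ times this budget, or if a number overflows. Otherwise test (1), at cost $\tilde O(N+dd')$. By Lemma 3.4, a run passes with probability at least $\varepsilon/5$. So $O(\lambda/\varepsilon)$ runs suffice. Only tested outputs are returned.

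*Roundoff.* Store $Y,Z,\ell,\bar\ell$ with $C'L$ bits after the point, and regard the stored vectors as the state. The maintained images under $Q$ change by additions and convex combinations. Their errors therefore add up, and stay below $2^{O(L)-C'L}$.

Start from a stored state with $\mathcal E\le E$. For large $C'$, the computed iteration can be coupled with the exact iteration from that same state. Their random choices agree with high probability, and their values of $X,\tilde\zeta,\gamma$ and the new $Y,Z,\ell$ differ negligibly. The gradient of the energy is at most $2^{O(\lambda)}$ near these points. So the reserve in Lemma 3.3 covers the change in energy.

The martingales above acquire negligible drift. The threshold tests hold up to negligible error, which the constants toler.ate. We never compare whole trajectories. Finally, we run with $\varepsilon/2$ and round $\zeta_i$ inside the domain of $f_i^*$. By condition 4, a successful run then passes a rounded test that implies (1). $\square$

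## 4 Lewis Weights and Centrality

In Sections 4 and 5 the program is *normalized*: the box is $[-1,1]^n$, the data have $O(L)$ bits, no row is zero, and all singular values of $A$ are at least $1$. Section 6.1 reduces to this case.

### 4.1 Lewis weights

**Definition 4.1.** For $\xi>0$, let $\Xi=\mathrm{diag}(\xi)$. The $\ell_1$ *Lewis weights* $\tau$ of $\Xi A$ are the positive solution of
$$\tau_i=\xi_i\|a_i\|_{H^{-1}},\qquad H=\sum_i\frac{\xi_i^2}{\tau_i}a_ia_i^\top.$$

They exist, are unique, and sum to $d$ [CP15]. We use the following case of [CP15, Theorem 2.3].

**Imported result 4.1.** *Let $m\ge C$ be an integer, and let $p_i\ge C\tau_i\log m$ with $\sum_ip_i=m$. Let $P$ have $m$ independent rows, each equal to $\xi_ia_i^\top/p_i$ with probability $p_i/m$. With probability at least $0.9$, we have $\|Ph\|_1\le\frac32\|\Xi Ah\|_1$ for all $h$.*

The next two lemmas are the monotonicity property and the iteration of [CP15], in the form we need.

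**Lemma 4.1.** *If $\xi'\ge a\xi$ for a scalar $a>0$, then $\tau'/\xi'\le a^{-1}\tau/\xi$.*

*Proof.* Put $t=\tau/\xi$, so that $H=\sum_i\xi_ia_ia_i^\top/t_i$. Let $r=\max_it_i'/t_i$. Then $H'\succeq(a/r)H$, and so $t'\le\sqrt{r/a}\,t$. Hence $r\le\sqrt{r/a}$, that is, $r\le1/a$. $\square$

**Lemma 4.2.** *If all $\xi_i$ lie in $2^{\pm O(L)}$, then with high probability we can compute $\hat\tau$ with $\tau/2\le\hat\tau\le2\tau$ in $\tilde O((\mathrm{nnz}(A)+d^{\omega+o(1)})L)$ bit operations.*

*Proof.* For $t>0$ let $H_t=\sum_j\xi_ja_ja_j^\top/t_j$. The map $t\mapsto(\|a_i\|_{H_t^{-1}})_i$ contracts the distance $\|\ln t-\ln t'\|_\infty$ by a factor $2$. Its fixed point is $\tau/\xi$, and it moves the all ones vector a distance $O(L)$. So $O(\log L)$ applications suffice, each accurate to a factor $e^{0.1}$.

For one application, sketch $\mathrm{diag}(\xi/t)^{1/2}A$ to a matrix $\tilde A$ with $\tilde O(d)$ rows. Then estimate the norms $\|\tilde A(\tilde A^\top\tilde A)^{-1}a_i\|_2$ using $O(\lambda)$ sign vectors. Both sketches are from Imported result 2.4. All singular values lie in $2^{\pm O(L)}$, so Imported result 2.1 and $O(L)$-bit numbers give the required accuracy. $\square$

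### 4.2 States and parameters

Fix the parameter $k$ of Theorem 1, and let $N=\mathrm{nnz}_k(A)+k+d$. Call the $k+d$ densest rows *explicit* (all rows, if there are fewer). Put $n_i=1$ for explicit rows and $n_i=\mathrm{nnz}(a_i)$ for the others.

For every other row, there are $d$ rows outside the densest $k$ that are at least as dense. So $n_i\le N/d$ and $\sum_in_i\le N$. The weights $w_i=dn_i/N$ therefore lie in $[d/N,1]$ and sum to at most $d$.

Set
$$\eta=\frac1{100\lambda},\qquad C_0=2^{37},\qquad W=\frac{2^{11}C_0^4\,d}{\eta^2}=\tilde O(d). \tag{4}$$

**Definition 4.2.** A *state* is a triple $(x,y,s)$ with $A^\top x=b$, $|x|<1$ and $|r|\le s$, where $r=c-Ay$. Put $\xi=1-|x|$, and let $\tau$ be the Lewis weights of $\Xi A$. The *gap*, and the *ratios* at a parameter $\mu>0$, are
$$\Gamma=\sum_i(s_i+x_ir_i),\qquad\rho_i=\frac{\xi_is_i}{\mu(\tau_i+w_i)}.$$
The state is *$\mu$-centered* if $\Gamma\le33W\mu$ and $\rho\ge1$.

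The gap is the duality gap for the dual slacks $(s\pm r)/2$. We will often use
$$\xi_is_i\le s_i+x_ir_i. \tag{5}$$
Since $\rho=s/(\mu(\tau/\xi+w/\xi))$, Lemma 4.1 gives
$$\xi'\ge a\xi\quad\Longrightarrow\quad\rho'\ge a\,(s'/s)\,\rho. \tag{6}$$

### 4.3 The sampled frame and the repair of infeasibility

Fix a $\mu$-centered state. Take a power of two $m=\Theta(d\lambda)$, with a large enough constant. Draw $P$ as in Imported result 4.1 with $p=m\hat\tau/\|\hat\tau\|_1$. Choose powers of two
$$\beta_i\in\Big[\frac{s_i}{2C\lambda},\frac{s_i}{C\lambda}\Big],\qquad\nu\in\Big[\frac{\mu\sqrt{d/m}}{16C\lambda},\frac{\mu\sqrt{d/m}}{8C\lambda}\Big].$$
The *frame* is
$$T=(P^\top P)^{-1}P^\top,\qquad M=\mathrm{diag}(\nu/\beta)\,AT.$$
From $\rho\ge1$ we get
$$\nu w/\beta\le\xi. \tag{7}$$

To factor $M=UQ$, let $Q$ consist of the rows of $T$ together with the rows $a_i^\top T$ for explicit $i$. For explicit $i$, row $i$ of $U$ is a scaled unit vector. For other $i$, it is a scaled copy of $a_i$. This satisfies condition 1 of Definition 3.2 with $d'\le2d+k$. Building it takes $\tilde O(1+k/d)$ products of $d\times d$ matrices and one inversion.

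**Lemma 4.3.** *With probability at least $3/4$, all of the following hold:*

1. *$\|Ph\|_1\le\frac32\|\Xi Ah\|_1$ for all $h$;*
2. *every sampled row has $p_i\ge1/(100n)$;*
3. *$P^\top P\succeq\frac d{8m}H$, and condition 2 of Definition 3.2 holds with $3/4$ in place of $1$.*

*Proof.* Item 1 is Imported result 4.1. Item 2 fails with probability at most $1/100$, because row $i$ is drawn $p_i$ times in expectation.

For item 3, note that $p_i$ is within a factor $4$ of $m\tau_i/d$. So $\Sigma=\mathbb EP^\top P\succeq\frac d{4m}H$, and each sampled row has squared $\Sigma^{-1}$-norm at most $64d/m$. Imported result 2.3 gives $P^\top P\succeq\frac d{8m}H$ with high probability. Equivalently, $TT^\top\preceq\frac{8m}dH^{-1}$.

Next, $\rho\ge1$ gives both $\|a_i\|_{H^{-1}}\le s_i/\mu$ and $w_i\tau_i\le(\xi_is_i/\mu)^2$. The second inequality implies
$$\sum_iw_i\,a_ia_i^\top/s_i^2\preceq H/\mu^2.$$
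Finally, $(\nu s_i/\beta_i)^2\le\mu^2d/(16m)$. Hence $\|M_i\|_2^2\le1/2$ and $\|M^\top\mathrm{diag}(w)M\|\le1/2$. $\square$

The solver leaves a small residual in the equality constraints. We remove it by solving again on the residual, as in [She13].

**Lemma 4.4.** *Suppose the conclusions of Lemma 4.3 hold, and let $\|T^\top g\|_\infty\le\alpha$. With high probability, $O(\lambda)$ calls to Theorem 2 find $\Delta$ with $A^\top\Delta=g$ and $|\Delta|\le17\alpha\xi$.*

*Proof.* Take $f_i(t)=(\xi_i\beta_i/\nu)\sqrt{1+t^2}$ and $g_0=T^\top g/(4\alpha)$. These functions are regular and have explicit conjugates. By (5), $\Phi(0)\le\Gamma/\nu=\tilde O(d)$. Since $g=P^\top T^\top g$,
$$\langle g_0,Y\rangle=\frac{\langle T^\top g,PTY\rangle}{4\alpha}\le\frac38\|\Xi ATY\|_1\le\frac38\Phi(Y).$$
So this is an instance.

A $\frac18$-certificate has $|\zeta|\le\xi\beta/\nu$, because $\Phi^*(\zeta)$ is finite. Put $\Delta_1=4\alpha\nu\hat\zeta/\beta$. By (1) and (7),
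$$|\Delta_1|\le8\alpha\xi,\qquad\|T^\top(g-A^\top\Delta_1)\|_\infty\le\alpha/2.$$

Repeat until the remainder $g'$ has $\|T^\top g'\|_\infty\le\alpha/(100nm)$. The corrections so far total at most $16\alpha\xi$. Now $g'=P^\top(T^\top g')$ expresses $g'$ as a combination of sampled rows. By Lemma 4.3(2), the coefficient of $a_i$ is at most $\alpha\xi_i$ in absolute value. $\square$

Items 1 and 3 of Lemma 4.3 are needed only for the calls to succeed. If $P$ has full rank, item 2 holds, and all calls return certificates, then the output is correct. These three conditions can be tested.

## 5 Effect of One Step

A step receives a state with $\Gamma\le32W\mu$ and $\rho\ge1$, together with a set $D$ of rows. It contracts the gap toward $O(W\mu)$, and it makes the ratio large on half of $D$, measured by $w$.

### 5.1 The row functions

Define target weights $\hat w_i=Ww_i/w(D)$ for $i\in D$, and $\hat w_i=0$ otherwise. The step first raises each $s_i$ to at least $\eta\hat w_i\mu$. This adds at most $\eta W\mu$ to the gap and lowers no ratio, so the state remains $\mu$-centered.

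Fix a row and drop its index. Put
$$\Theta=16C_0^2s/\eta,\qquad\kappa=\hat w\mu/\Theta\le1,\qquad\pi(a)=\Theta\max\{0,|a|-1+\kappa\}.$$
The hinge $\pi$ serves as a bounded barrier. We smooth it using
$$R(v)=(|v|+\xi)\ln(1+|v|/\xi)-|v|,\qquad R''(v)=\frac1{|v|+\xi}.$$
Let $\psi(v)=\pi(x+v)+2\beta R(v)$ when $|x+v|\le1$, and $\psi(v)=\infty$ otherwise. Define
$$\phi(\tilde r)=\max_v\{-v\tilde r-\psi(v)\},\qquad f(t)=\frac{\phi(r-\beta t)+\hat w\mu+2\beta\xi}\nu. \tag{8}$$

For an argument $\tilde r$, let $v^\circ$ be the maximizer, and put
$$\vartheta=2\beta R'(v^\circ),\qquad\bar r=\tilde r+\vartheta.$$
On each of the three linear pieces of $\pi$, the maximizer is given by a clipped exponential. So these quantities take $O(1)$ operations.

**Lemma 5.1.**

1. *$\phi(\tilde r)+\hat w\mu\ge|\bar r|+x\bar r$, and $\phi(\tilde r)+\hat w\mu+2\beta\xi\ge\beta(|v^\circ|+\xi)$.*
2. *The function $f$ is regular. For $v=\nu\zeta/\beta$ we have $\nu f^*(\zeta)=rv+\psi(v)-\hat w\mu-2\beta\xi$.*
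3. *The quantity $G(v)=\phi(\tilde r)+v\tilde r+\psi(v)$ is nonnegative. If $|\bar r|\le\Theta/2$ and $1-|x+v|\le\kappa/2$, then $G(v)\ge\hat w\mu/4$.*

*Proof.* The conjugate of $\pi$ restricted to $[-1,1]$ is $\pi^*(a)=\max\{(1-\kappa)|a|,\ |a|-\hat w\mu\}$. The point $v^\circ$ remains optimal when $R$ is replaced by its tangent at $v^\circ$. Hence
$$\phi(\tilde r)=x\bar r+\pi^*(\bar r)+2\beta\big(v^\circ R'(v^\circ)-R(v^\circ)\big). \tag{9}$$
The last bracket equals $|v^\circ|-\xi\ln(1+|v^\circ|/\xi)$, which is at least $\max\{0,(|v^\circ|-\xi)/2\}$. This gives item 1.

At $\tilde r=r-\beta t$ we have $f'(t)=\beta v^\circ/\nu$. The formula for $R''$ gives $f''(t)\le\beta(|v^\circ|+\xi)/(2\nu)$. So item 1 implies regularity. The formula for $f^*$ follows by conjugating (8).

Nonnegativity of $G$ is the definition of $\phi$. By (9) and convexity of $R$,
$$G(v)\ge\pi^*(\bar r)+(x+v)\bar r+\pi(x+v)\ge(\Theta-|\bar r|)(|x+v|-1+\kappa).$$
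Under the hypotheses of item 3, this is at least $\Theta\kappa/4$. $\square$

By (5) and $\phi_i(r_i)\le s_i+x_ir_i$,
$$\nu\Phi(0)\le2\Gamma+W\mu\le67W\mu.$$
On the event of Lemma 4.3, the functions (8) with $g_0=0$ and $V=\max\{m,67W\mu/\nu\}$ therefore form an instance. Take the largest power of two $\varepsilon\le10^{-5}$ with $\varepsilon V\nu\le W\mu/32$. Then $1/\varepsilon=\tilde O(1)$.

### 5.2 The step

> 1. Raise $s$ as in Section 5.1, and sample a frame.
> 2. Compute an $\varepsilon$-certificate $(\bar Y,\zeta,\hat\zeta)$ for the functions (8). Set $\Delta y=\nu T\bar Y$ and $\tilde r=r-A\Delta y$. Compute $\vartheta$ and $\bar r$ at $\tilde r$.
> 3. Apply Lemma 4.4 to $g=A^\top(\nu\hat\zeta/\beta)$ with $\alpha=\varepsilon$, obtaining $\Delta$. Set $\hat v=\nu\hat\zeta/\beta-\Delta$.
> 4. With $\mathrm{sgn}(0)=1$, return
> $$x'=x+\eta\hat v,\qquad y'=y+\eta\Delta y,\qquad s'=(1-\eta)s+\eta|\bar r|-\eta\,\mathrm{sgn}(r)\,\vartheta.$$
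>
> If a call fails, or a test from the end of Section 4.3 fails, start again with a new frame.

*Figure 3: One long step. With high probability, $O(\lambda)$ attempts suffice.*

**Lemma 5.2.** *The output of Figure 3 is a state, and:*

1. *$\xi'\ge(1-2\eta)\xi$ and $s'\ge(1-2\eta)s$;*
2. *$\Gamma'\le(1-\eta/2)\Gamma+3\eta W\mu$;*
3. *the rows of $D$ with $\rho_i'\ge6C_0^2$ have total $w$-weight at least $w(D)/2$.*

*Proof.* In this proof, $s$ and $\Gamma$ denote the values after $s$ has been raised. Put $v=\nu\zeta/\beta$. Since $\tilde r=r-\beta M\bar Y$, the certificate and Lemma 5.1(2) give
$$\sum_i\big(\phi_i(\tilde r_i)+r_iv_i+\psi_i(v_i)\big)\le W\mu/32. \tag{10}$$
In particular $|x+v|\le1$. By (7) and Lemma 4.4,
$$A^\top\hat v=0,\qquad|\hat v-v|\le18\varepsilon\xi. \tag{11}$$

From $\Phi^*\ge-\Phi(0)$ we get $\nu\Phi(\bar Y)\le68W\mu$. Also $\beta_i\xi_i\ge\mu/(2C\lambda N)$. So Lemma 5.1(1) gives $1+|v_i^\circ|/\xi_i\le136C\lambda WN$. For large $C$ it follows that
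$$|\vartheta_i|=2\beta_i\ln(1+|v_i^\circ|/\xi_i)\le s_i/10. \tag{12}$$

*Feasibility and item 1.* We have $r'=(1-\eta)r-\eta\vartheta+\eta\bar r$. Checking both signs and using (12),
$$|(1-\eta)r-\eta\vartheta|\le(1-\eta)s-\eta\,\mathrm{sgn}(r)\vartheta.$$
Hence $|r'|\le s'$. Moreover, by (11) and (12),
$$\xi'\ge(1-2\eta)\xi+\eta(1-|x+v|),\qquad s'\ge(1-2\eta)s+\eta|\bar r|. \tag{13}$$

*Item 2.* In each row,
$$s'+xr'=(1-\eta)(s+xr)+\eta(|\bar r|+x\bar r)-\eta\vartheta\,(\mathrm{sgn}(r)+x).$$
For the last term we use
$$|\mathrm{sgn}(r)+x|\,s\le(|r|+xr)+2(s-|r|)\le2(s+xr).$$
By (11) and (5), $\hat v^\top r'=\hat v^\top r\le v^\top r+\Gamma/10$. Now sum over the rows, and apply (12), Lemma 5.1(1), (10) and $\psi\ge0$:
$$\Gamma'\le\Big(1-\eta+\frac\eta5+\frac\eta{10}\Big)\Gamma+\eta\Big(W\mu+\frac{W\mu}{32}\Big).$$
Adding the $\eta W\mu$ spent on raising $s$ gives item 2.

*Item 3.* Assume $D\ne\emptyset$. By (10) and (11),
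$$\sum_iG_i(v_i)\le\frac{W\mu}{32}+18\varepsilon\sum_i\xi_i|a_i^\top\Delta y|.$$
Here $a_i^\top\Delta y=r_i+\vartheta_i-\bar r_i$. We have $\xi_i|\bar r_i|\le|\bar r_i|+x_i\bar r_i\le\nu f_i(M_i\bar Y)$ and $\xi_i|r_i+\vartheta_i|\le2\xi_is_i$. So the last sum is at most $134W\mu$, and
$$\sum_iG_i(v_i)\le W\mu/16.$$

Discard from $D$ the rows with $G_i(v_i)\ge\hat w_i\mu/4$. Their $\hat w$-weight is at most $W/4$. Discard also the rows with $\tau_i'>4d\hat w_i/W$. The new Lewis weights sum to $d$, so these rows have $\hat w$-weight at most $W/4$ as well. At least half of the weight of $D$ remains.

By Lemma 5.1(3), each remaining row falls into one of two cases.

- If $|\bar r_i|>\Theta_i/2$, then (13) gives $s_i'\ge8C_0^2s_i$. By (6), $\rho_i'\ge6C_0^2$.
- If $1-|x_i+v_i|>\kappa_i/2$, then (13) gives $\xi_i's_i'\ge\eta\kappa_is_i/4=\eta^2\hat w_i\mu/(64C_0^2)$. Also $\tau_i'+w_i\le5d\hat w_i/W$. By (4), $\rho_i'\ge\eta^2W/(320C_0^2d)\ge6C_0^2$. $\square$

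### 5.3 Progress over a phase

To leave room for roundoff, we use Lemma 5.2 only in a *weak form*. There the constants $2\eta$, $3\eta W\mu$ and $6C_0^2$ are replaced by $3\eta$, $4\eta W\mu$ and $4C_0^2$.

A *phase* starts with $D=\{1,\dots,n\}$ and makes $4/\eta$ steps at a fixed $\mu$. After each step we estimate the ratios within a factor $2$, using Lemma 4.2. We remove from $D$ the rows whose estimate is at least $2C_0^2$.

**Lemma 5.3.** *If a phase starts with $\Gamma\le32W\mu$ and $\rho\ge C_0$, then it ends with the same two bounds at the parameter $\mu/2$.*

*Proof.* By (6), over any part of the phase each ratio keeps at least a fraction
$$(1-3\eta)^{8/\eta}\ge e^{-25}\ge1/C_0$$
of its value. So $\rho\ge1$ throughout. The recurrence for $\Gamma$ keeps it at most $32W\mu$. Hence every step is applicable.

Each step at least halves $w(D)$. Initially $w(D)\le d$, and every $w_i$ is at least $d/N$. Since $4/\eta=400\lambda>\log_2N$, the set $D$ ends empty. A row has ratio at least $C_0^2$ when it is removed, and hence at least $C_0$ at the end.

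The final gap is at most $(8+24e^{-2})W\mu\le16W\mu$. Halving $\mu$ only increases the ratios. $\square$

## 6 Initialization and Overall Guarantees

### 6.1 Initialization

Eliminate the variables with $l_i=u_i$. For the others substitute $x_i\mapsto(l_i+u_i)/2+x_i(u_i-l_i)/2$. This gives data $(A_0,b_0,c_0)$ with $O(L)$ bits and a unit box. The objective changes by a constant, which we ignore.

Choose powers of two $R_0\ge\max\{1,\|b_0\|_\infty\}$ and $R_1\ge2^{B+2}(\|c_0\|_1+1)$, both at most $2^{O(L)}$. Add variables $x^+,x^-\in[-1,1]^d$, and consider
$$\min\ c_0^\top x+R_1\Pi\quad\text{subject to}\quad A_0^\top x+R_0(x^+-x^-)=b_0,\qquad\Pi=R_0\sum_j(2+x_j^++x_j^-). \tag{14}$$

This program is normalized. It has at most $3n$ rows, and $\mathrm{nnz}_k$ has grown by at most $2d$. Setting $x^+=x^-=-1$ shows that its optimum is at most $\mathrm{opt}$. From here on, $A,b,c$ denote its data.

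**Lemma 6.1.** *With high probability, at the cost of Lemma 4.2, we can find $\mu_0=2^{O(L)}$ and a state of (14) that satisfies the hypothesis of Lemma 5.3 at $\mu_0$.*

*Proof.* Let $x^{(0)}$ be zero on the original variables, and let $x^\pm=\pm b_0/(2R_0)$. This point is feasible, and $\xi\ge1/2$. Put
$$y=0,\qquad\mu_0=N\|c\|_\infty,\qquad s=4C_0\mu_0(\hat\tau+w).$$
Then $s\ge|c|$ and $\rho\ge C_0$. Also $\Gamma\le2\|s\|_1\le24C_0d\mu_0\le W\mu_0$. Rounding $s$ upward preserves the required bounds. $\square$

### 6.2 Magnitudes and bit lengths

In fixed point, $A^\top x=b$ holds only approximately. A step never reads $b$, so Section 5 applies with the current value of $A^\top x$ in its place.

**Lemma 6.2.** *Suppose $\mu\in2^{\pm O(L)}$, the state is $\mu$-centered, and $\|A^\top x-b\|_1\le1/4$. Then all $\xi_i$ and $s_i$ lie in $2^{\pm O(L)}$, and $\|y\|_\infty\le2^{O(L)}$.*

*Proof.* The rows of the added variables give $\|y\|_\infty\le\|c\|_\infty+\|s\|_\infty$. Since $|x^{(0)}|\le1/2$,
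$$\tfrac12\|s\|_1\le\sum_i(s_i+x^{(0)}_ir_i)=\Gamma+r^\top(x^{(0)}-x)\le\Gamma+2\|c\|_1+\tfrac14\|y\|_\infty.$$
These two inequalities bound $s$ and $y$ from above. The lower bounds follow from $\xi_is_i\ge\mu w_i$ and $\xi_i\le1$. $\square$

**Lemma 6.3.** *Under the hypotheses of Lemmas 5.2 and 6.2, carry out the step with $C'L$ bits after the point, for a large constant $C'$. Then the weak form of Lemma 5.2 holds, and $A^\top x$ changes by at most $2^{O(L)-C'L}$. The constant in $O(L)$ does not depend on $C'$.*

*Proof.* Call an error *tiny* if it is at most $2^{O(L)-C'L}$. By Lemmas 6.2 and 4.3(3), the singular values of $\Xi A$, and of a successful sample $P$, lie in $2^{\pm O(L)}$. So Imported result 2.1 gives $T$ with tiny error. We test that $T$ has magnitude $2^{O(L)}$ and that $TP$ is the identity up to tiny error, and resample otherwise.

Form $Q$, $g_0$ and $\Delta y$ from the stored $T$ by exact products. The scalars $\beta_i$, $\nu$ and $\alpha$ are powers of two. Thus $M=UQ$ and $\tilde r=r-\beta M\bar Y$ hold exactly for the stored matrix.

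Conditions 2 and 3 of Definition 3.2 survive the rounding of $T$. Indeed, Lemmas 4.3 and 4.4 give the constants $3/4$ and $3/8$, where $1$ and $1/2$ are required. For the second of these, write $g^\top h=\langle T^\top g,P(TP)^{-1}h\rangle$, and note that $(TP)^{-1}$ changes $\|\Xi Ah\|_1$ by a tiny relative amount.

So Theorem 2 applies, and (10) and the inequality in (11) hold up to tiny errors. The equation $A^\top\hat v=0$ also holds up to tiny error.

The quantities $\vartheta$ and $\bar r$ are $2^{O(L)}$-Lipschitz functions of $\tilde r$. Hence the rounded $x',y',s'$ differ from the formulas of Figure 3 by tiny amounts. We raise $s'$ by a tiny amount where needed, to restore $|r'|\le s'$ exactly.

By Lemma 6.2, the margins between Lemma 5.2 and its weak form are at least $2^{-O(L)}$. By (6), the ratios decrease by at most a tiny relative amount. So the weak form holds. $\square$

### 6.3 Proof of the main theorem

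*Proof of Theorem 1.* Start from the state of Lemma 6.1, and run phases until $32W\mu\le2^{-B-2}$. This takes $O(L)$ phases, and so $O(L\lambda)$ steps. By induction with Lemma 6.3, the residual $\|A^\top x-b\|_1$ stays below $2^{O(L)-C'L}$. Thus Lemma 6.2 applies throughout.

*Accuracy.* Let $x^*$ be optimal for (14). At the final state, for large $C'$,
$$c^\top(x-x^*)=r^\top(x-x^*)+y^\top(A^\top x-b)\le\Gamma+\|y\|_\infty\|A^\top x-b\|_1\le2^{-B-1}.$$
Now write $x$ for the original variables only. We obtain
$$c_0^\top x+R_1\Pi\le\mathrm{opt}+2^{-B-1}.$$
As $\Pi\ge0$, this gives the objective guarantee.

Since $\mathrm{opt}-c_0^\top x\le2\|c_0\|_1$, the same inequality gives $\Pi\le2^{-B-1}$. Also $\|R_0(x^+-x^-)\|_1\le\Pi$. Hence $\|A_0^\top x-b_0\|_2\le2^{-B}$. Undoing the substitution is exact, and yields a point of $[l,u]$.

*Cost.* One step consists of:

- $\tilde O(1)$ Lewis weight estimates, each costing $\tilde O((\mathrm{nnz}_k(A)+kd+d^{\omega+o(1)})L)$;
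- $\tilde O(1)$ frames, each costing $\tilde O((1+k/d)\,d^{\omega+o(1)}L)$;
- $\tilde O(1)$ calls to Theorem 2, each costing $\tilde O((d^{1/2}N+d(d+k))L)$, where $N=\mathrm{nnz}_k(A)+k+d$;
- $\tilde O(1)$ products of $A$, $T$ or their transposes with a vector, which cost no more than the above.

Multiplying by the $O(L\lambda)$ steps, and using $L=\tilde O(B)$, gives
$$\tilde O\big((d^{1/2}\,\mathrm{nnz}_k(A)+(1+k/d)\,d^{\omega+o(1)})\,B^2\big).$$
The case $k=0$ is the first bound of the theorem.

*Failure probability.* The algorithm fails only if a Lewis weight estimate is wrong or a step exhausts its $O(\lambda)$ attempts. There are $\tilde O(B)$ such events, and each has negligible probability. $\square$
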